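\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title[Irreversible reinsurance: a short proof]{Irreversible reinsurance with a fixed cost: A short proof of the optimality of the barrier rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An insurer with a Brownian surplus may pay a fixed cost, at a time of its choice, to enter a perpetual reinsurance contract. Federico, Ferrari and Torrente found that the expected discounted capital injections are smallest when the contract is signed as soon as the surplus reaches an explicit barrier. We give a short, self-contained proof of their theorem in its full generality. The candidate value function is built backwards from the barrier, out of one function $h$ that does not depend on the fixed cost. The elementary inequality $0<h''<\alpha h'$, where $\alpha$ is the decay rate of the cost without reinsurance, then gives the existence, uniqueness, monotonicity and bounds of the barrier. It also shows that the candidate lies below the obstacle, which was the difficult step.
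\end{abstract}

\maketitle

\noindent\textbf{Keywords}: irreversible reinsurance; capital injections; reflected Brownian motion; optimal stopping.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 91G05, 60G40, 49L20.

\section{Introduction}

A reinsurance treaty is expensive to negotiate and hard to cancel. It lowers the insurer's future risk, but the signing fee is taken from today's surplus. A company with thin reserves may therefore prefer to wait, and it has to decide when to sign as well as how much risk to cede.

Timing problems with a fixed cost are studied in \cite{EY}, where the contract takes effect after a delay, and in \cite{BC}, where the insurer has exponential utility. In \cite{ES} there is no fixed cost, and the retention is chosen to minimize the expected discounted capital injections that keep the surplus nonnegative. Federico, Ferrari and Torrente \cite{FFT} combine this criterion with a fixed cost and an irreversible contract. They reduce the problem to the optimal stopping of a reflected Brownian motion with drift. Their main result, Theorem 3.6 together with Proposition 3.5, gives the value function and states that a barrier rule is optimal.\footnote{Numbering and comments on proofs refer to the arXiv version of \cite{FFT}. We have not checked the appendix of the journal version.}

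The difficulty in \cite{FFT} is analytic. The free boundary is located through separate studies of several auxiliary functions. The candidate value function is then compared with the obstacle, starting at the origin, and the comparison at that one point uses a concavity argument in the fixed cost and the second derivative of an implicit function. We know of no other written proof of the theorem. General methods for one-sided stopping problems, such as those of \cite{AS}, \cite{BL} and \cite{CM}, offer other routes, which we discuss in Remark \ref{rem:compare}.

In this paper all of that analysis is replaced by one inequality. We solve the differential equation starting from the barrier $x^*$, where the Cauchy data are known up to a common factor. Below the barrier the total cost then has the form
$$
u(x)=\frac{h(x^*-x)}{h'(x^*)},
$$
with $h$ a combination of two exponentials. One sees directly that $0<(\log h')'<\alpha$, where $\alpha$ is the decay rate of the cost without reinsurance. This bounds the slope of the equation for $x^*$ from both sides, which gives every stated property of the barrier. It also shows that $u$ decreases more slowly than the cost of signing at once. Since the two agree at $x^*$, the function $u$ is the smaller one to the left of $x^*$. No estimate at the origin is needed, and nothing is differentiated with respect to the fixed cost.

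The theorem and the reduction to optimal stopping belong to \cite{FFT}, and the closing application of It\^o's formula is the usual verification argument. We include these steps so that no result of \cite{FFT} is assumed. Dividing a solution by its derivative at a reflecting boundary is familiar from dividend problems, see \cite{GS} and \cite{SLG}. A comparison of derivatives also appears in \cite{FFT}, but with the opposite sign (see Remark \ref{rem:compare}). Our contribution is the proof of Proposition \ref{prop} and of Theorem \ref{thm}(i).

Section \ref{sec:model} recalls the model. Section \ref{sec:sol} reduces it to a stopping problem and states the solution, and Section \ref{sec:ex} works out a numerical case. The two main proofs form the appendix.

\section{Model and Problem Formulation}\label{sec:model}

Let $W$ be a Brownian motion with respect to a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. Claims arrive at rate $\lambda>0$, and their size $Z\ge0$ has mean $\mu>0$ and second moment $\sigma^2<\infty$. At level $b\in[0,1]$ the insurer retains the part $r(z,b)$ of a claim $z$. Here $r$ is continuous and nondecreasing in $b$, with $r(z,0)=0$ and $r(z,1)=z$. By dominated convergence, $M_i(b):=\E[r(Z,b)^i]$ is continuous for $i=1,2$. The safety loadings of reinsurer and insurer are $\theta>\eta\ge0$, the discount rate is $\rho>0$, and the fixed cost is $K\ge0$.

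At level $b$ the surplus has drift and volatility
$$
m_b:=\lambda\big(\theta M_1(b)-(\theta-\eta)\mu\big),\qquad v_b:=\sqrt{\lambda M_2(b)}.
$$
For an initial capital $y\in\R$, the surplus without injections and the cumulative injections are
$$
Y^{y,b}_t:=y+m_bt+v_bW_t,\qquad H^{y,b}_t:=\sup_{0\le s\le t}\big[-Y^{y,b}_s\big]^+,\qquad H^{y,b}_{0-}:=0.
$$
Fix $x\ge0$ and let $X:=Y^{x,1}+H^{x,1}$ be the reflected surplus of a company that never reinsures. The process $H^{x,1}$ is continuous and grows only when $X=0$.

A policy $a=(\tau,b_\tau)$ consists of a stopping time $\tau$ and an $\mathcal F_\tau$-measurable level $b_\tau\in[0,1]$. We allow $\tau=\infty$, and terms containing $e^{-\rho\tau}$ are zero on that event. At time $\tau$ the surplus drops by $K$ and continues at level $b_\tau$. The injections are thus
$$
I^{x,a}_t:=H^{x,1}_t\quad(t<\tau),\qquad
I^{x,a}_t:=H^{x,1}_\tau+\widetilde H^{X_\tau-K,\,b_\tau}_{t-\tau}\quad(t\ge\tau),\qquad I^{x,a}_{0-}:=0,
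$$
where $\widetilde H$ is defined like $H$ from $W_{\tau+\cdot}-W_\tau$. The problem is to find
\begin{equation}\label{U}
U(x):=\inf_aJ(x,a),\qquad J(x,a):=\E\bigg[\int_{[0,\infty)}e^{-\rho t}\,dI^{x,a}_t\bigg],
\end{equation}
and a policy that attains the infimum.

\section{Solution of the problem}\label{sec:sol}

As in \cite{FFT}, we first compute the cost of a fixed level, then choose the level, and finally choose the time.

\subsection{Reformulation of the cost}

Set
$$
\Phi(b,\gamma):=\tfrac12v_b^2\gamma^2+m_b\gamma-\rho .
$$
If $v_b=0$, then $M_1(b)=0$ and so $m_b<0$. Hence, for every $b$, the polynomial $\Phi(b,\cdot)$ has exactly one negative root,
$$
\gamma^-(b)=-\frac{2\rho}{\sqrt{m_b^2+2\rho v_b^2}-m_b},
$$
and this root is continuous in $b$. The cost of using level $b$ forever is classical (cf.\ \cite{ES}, \cite{SLG}). We write it as
\begin{equation}\label{G}
G_b(y):=\E\bigg[\int_{[0,\infty)}e^{-\rho t}\,dH^{y,b}_t\bigg]=\int_y^\infty\min\big\{1,e^{\gamma^-(b)z}\big\}\,dz,\qquad y\in\R.
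\end{equation}
To check this, let $T_z:=\inf\{t\ge0:Y^{z,b}_t\le0\}$. Then $H^{y,b}_t=\int_y^\infty\mathbf 1_{\{T_z\le t\}}\,dz$, so that $G_b(y)=\int_y^\infty\E[e^{-\rho T_z}]\,dz$. For $z\le0$ we have $T_z=0$. For $z>0$ the martingale $\exp(\gamma^-(b)Y^{z,b}_t-\rho t)$ is at most $e^{-\rho t}$ up to time $T_z$, and optional stopping gives $\E[e^{-\rho T_z}]=e^{\gamma^-(b)z}$.

By the strong Markov property of $W$ at $\tau$,
$$
J(x,a)=\E\bigg[\int_0^\tau e^{-\rho t}\,dH^{x,1}_t+e^{-\rho\tau}G_{b_\tau}(X_\tau-K)\bigg].
$$
The same expression with $G_1(X_\tau)$ in place of $G_{b_\tau}(X_\tau-K)$ equals $G_1(x)$. Subtracting, we get
\begin{equation}\label{J}
J(x,a)=G_1(x)+\E\Big[e^{-\rho\tau}\big(G_{b_\tau}(X_\tau-K)-G_1(X_\tau)\big)\Big].
\end{equation}

\subsection{Optimal retention}

Let $b^*$ be any minimizer of $\gamma^-$ on $[0,1]$. By \eqref{G}, $G_{b^*}\le G_b$ on $\R$ for every $b$, so replacing $b_\tau$ by $b^*$ never increases \eqref{J}. Put
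$$
g(x):=G_{b^*}(x-K),\qquad f:=g-G_1.
$$
Thus $g$ is the cost of signing at once, and
\begin{equation}\label{F}
U=G_1+F,\qquad F(x):=\inf_\tau\E\big[e^{-\rho\tau}f(X_\tau)\big].
\end{equation}
If $\tau$ is optimal in \eqref{F}, then $(\tau,b^*)$ is optimal in \eqref{U}.

\subsection{Optimal timing}

Write
$$
\alpha:=-\gamma^-(1),\qquad\beta:=-\gamma^-(b^*),\qquad p:=\gamma^+(1),
$$
where $\gamma^+(1)$ is the positive root of $\Phi(1,\cdot)$. If $\beta=\alpha$, then $f\ge0$ and it is optimal never to reinsure. From now on we assume $\beta>\alpha$, as in \cite[Theorem 3.6]{FFT}. Since $\alpha-p=2\eta\mu/\sigma^2\ge0$, we have
$$
0<p\le\alpha<\beta .
$$
Formula \eqref{G} gives $G_1(x)=e^{-\alpha x}/\alpha$ for $x\ge0$, and
\begin{equation}\label{g}
-g'(x)=\min\big\{1,e^{-\beta(x-K)}\big\}\quad(x\ge0),\qquad g(x)=\frac1\beta e^{-\beta(x-K)}\quad(x\ge K).
\end{equation}
With $\mathcal L\varphi:=\frac12\lambda\sigma^2\varphi''+\lambda\eta\mu\varphi'$, the variational inequality attached to \eqref{F} is
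\begin{equation}\label{VI}
\min\big\{(\mathcal L-\rho)w,\ f-w\big\}=0\quad\text{a.e.\ on }(0,\infty),\qquad w'(0)=0.
\end{equation}

On $[K,\infty)$ the pair $(g,-g')$ is always a multiple of $(1/\beta,1)$. This suggests solving $\mathcal L\varphi=\rho\varphi$ backwards from these data. We therefore define, for $y\ge0$,
\begin{equation}\label{h}
h(y):=\frac{1-c}{\alpha}e^{\alpha y}-\frac cp\,e^{-py},\qquad c:=\frac{p}{\alpha+p}\cdot\frac{\beta-\alpha}{\beta}\in(0,1).
\end{equation}
Then $h(0)=1/\beta$, $h'(0)=1$, and $h'(y)=(1-c)e^{\alpha y}+ce^{-py}>0$. Let $\ell:=\log h'$, so that $\ell(0)=0$.

\begin{proposition}\label{prop}
We have
\begin{equation}\label{key}
0<\ell'<\alpha\quad\text{on }[0,\infty).
\end{equation}
Consequently, the equation
\begin{equation}\label{barrier}
\beta x-\ell(x)=\beta K,\qquad\text{that is,}\qquad h'(x)=e^{\beta(x-K)},
\end{equation}
has exactly one solution $x^*\in[0,\infty)$. This solution is strictly increasing in $K$, and
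$$
K\le x^*\le\frac{\beta}{\beta-\alpha}K.
$$
\end{proposition}

We can now state the main theorem of \cite{FFT}. Both results are proved in the appendix.

\begin{theorem}\label{thm}
Define
\begin{equation}\label{u}
u(x):=\begin{cases}h(x^*-x)/h'(x^*),&0\le x<x^*,\\ g(x),&x\ge x^*,\end{cases}
\qquad\quad w:=u-G_1.
\end{equation}
\begin{enumerate}[(i)]
\item The function $w$ belongs to $W^{2,\infty}([0,\infty))$ and solves \eqref{VI}. Moreover, $\{w=f\}=[x^*,\infty)$.
\item We have $F=w$, and $\tau^*:=\inf\{t\ge0:X_t\ge x^*\}$ is a.s.\ finite and optimal in \eqref{F}. Hence $U=u$, and the policy $(\tau^*,b^*)$ is optimal in \eqref{U}.
\end{enumerate}
\end{theorem}

\begin{remark}
These are the barrier and the value function of \cite{FFT}. Indeed, $1-c=\frac{\alpha(\beta+p)}{\beta(\alpha+p)}$, so multiplying the second form of \eqref{barrier} by $\beta(\alpha+p)e^{-\beta x}$ gives
$$
p(\beta-\alpha)e^{-(\beta+p)x}+\alpha(\beta+p)e^{-(\beta-\alpha)x}=\beta(\alpha+p)e^{-\beta K}.
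$$
Up to an overall sign, this is equation (3.19) there. Inserting \eqref{h} in \eqref{u}, we find on $[0,x^*]$
$$
w(x)=-B\Big(\frac{e^{-\alpha x}}{\alpha}+\frac{e^{px}}{p}\Big),\qquad
B:=\frac{ce^{-px^*}}{h'(x^*)}=\frac{p(\beta-\alpha)e^{-\alpha x^*}}{p(\beta-\alpha)e^{-\alpha x^*}+\alpha(\beta+p)e^{px^*}}\in(0,1).
$$
These are formulas (3.20)--(3.23) there.
\end{remark}

\begin{remark}
Proposition 3.5 of \cite{FFT} also asserts uniqueness for the free-boundary problem. The theorem does not need this, but it follows from the same change of variable. Suppose that $z>0$ and that $\hat w$ solves $\mathcal L\hat w=\rho\hat w$ on $[0,z]$, with $\hat w'(0)=0$, $\hat w(z)=f(z)$ and $\hat w'(z)=f'(z)$. Then $k(y):=(G_1+\hat w)(z-y)$ satisfies
$$
k''=(\alpha-p)k'+\alpha pk,\qquad k(0)=g(z)>0,\qquad k'(0)=-g'(z)>0,\qquad k'(z)=1.
$$
As long as $k'$ stays positive, so do $k$ and $k''$. Hence $k'$ is strictly increasing on $[0,z]$. This gives $-g'(z)<1$, so $z>K$ by \eqref{g}. Now $k=e^{-\beta(z-K)}h$, because both sides solve the same Cauchy problem. The condition $k'(z)=1$ becomes \eqref{barrier}, and therefore $z=x^*$ and $\hat w=w$ on $[0,z]$.
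\end{remark}

\begin{remark}\label{rem:compare}
Let $K>0$. To obtain $w\le f$, the proof in \cite{FFT} first treats $x=0$ and then asserts that $w'<f'$ up to $x^*$. These two claims together contradict $w(x^*)=f(x^*)$. The slip is the inequality $B(e^{-\alpha x}-e^{px})<e^{-\alpha x}-e^{px}$, in which $0<B<1$ and the difference is negative. We show in \eqref{slope} that in fact $w'>f'$ on $(0,x^*)$. With this sign one integrates from $x^*$, where $w=f$, and the estimate at the origin becomes unnecessary.

Another route is the ratio method of \cite{BL} (see also \cite[Section 3]{AS}), which here would minimize $f(x)/(e^{-\alpha x}/\alpha+e^{px}/p)$. The inequality $w\le f$ is then automatic, but the work moves elsewhere. One must show that a minimizer exists, exclude the interval $[0,K)$, and then extract uniqueness, monotonicity and the upper bound from the first-order condition. One could also exploit the single change of sign of $(\mathcal L-\rho)f$, as in \cite[Theorem 3.3]{CM}. That result rests on the Green kernel and on the representation of excessive functions. In our proof, \eqref{key} does the work of all these steps.
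\end{remark}

\section{An Illustration}\label{sec:ex}

For proportional reinsurance, $r(z,b)=bz$, completing the square gives
$$
\Phi(b,-q)=\frac{\lambda\sigma^2}{2}\Big(bq-\frac{\mu\theta}{\sigma^2}\Big)^2+\lambda\mu(\theta-\eta)(q-\beta_0),\qquad
\beta_0:=\frac{\rho+\lambda\mu^2\theta^2/(2\sigma^2)}{\lambda\mu(\theta-\eta)}.
$$
Hence $\beta=\beta_0$ and $b^*=\mu\theta/(\sigma^2\beta_0)$ whenever the latter number is at most $1$. Take the benchmark of \cite[Section 4.1]{FFT}: $\theta=0.5$, $\eta=0.3$, $\lambda=0.05$, $\rho=0.04$, $\mu=10$, $\sigma^2=200$ and $K=10$. Then
$$
\beta=0.43125,\qquad b^*\approx0.0580,\qquad\alpha\approx0.10569,\qquad p\approx0.07569,\qquad c\approx0.3150.
$$
By \eqref{key}, the map $x\mapsto K+\ell(x)/\beta$ is a contraction of $[0,\infty)$ with constant $\alpha/\beta$, and its fixed point is $x^*$. Starting from $K$, the iterates are approximately $11.74$, $12.12$, $12.21,\dots$, with limit $x^*\approx12.234$. This agrees with the value reported in \cite{FFT}.

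\appendix

\section{Proof of Proposition \ref{prop}}

The function $h$ is positive on $[0,\infty)$, since $h(0)>0$ and $h'>0$. Using $p\le\alpha$ and comparing the coefficients of the two exponentials, we have
$$
0<p^2h(y)\le h''(y)=\alpha(1-c)e^{\alpha y}-pc\,e^{-py}<\alpha h'(y).
$$
Division by $h'(y)$ gives \eqref{key}. The function $x\mapsto\beta x-\ell(x)$ therefore vanishes at $0$ and has slope between $\beta-\alpha>0$ and $\beta$. It is thus a strictly increasing bijection of $[0,\infty)$ onto itself. So $x^*$ exists, is unique and increases strictly with $K$, and $(\beta-\alpha)x^*\le\beta K\le\beta x^*$. \qed

\section{Proof of Theorem \ref{thm}}

\noindent\textbf{Step 1: boundary conditions.}
By \eqref{barrier}, the function $x\mapsto h(x^*-x)/h'(x^*)$ has value $e^{-\beta(x^*-K)}/\beta$ and derivative $-e^{-\beta(x^*-K)}$ at $x^*$. Since $x^*\ge K$, these are $g(x^*)$ and $g'(x^*)$. Its derivative at $0$ is $-1=G_1'(0)$. Hence $w\in C^1([0,\infty))$ and $w'(0)=0$, also when $x^*=0$. Moreover, $w$ is smooth on $[0,x^*]$ and is a combination of decaying exponentials on $[x^*,\infty)$. So $w$, $w'$ and $w''$ are bounded.

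\medskip
\noindent\textbf{Step 2: the variational inequality.}
Let $0<x<x^*$. By \eqref{key}, $\ell(x^*-x)$ is smaller than both $\ell(x^*)$ and $\beta(x^*-x)$. Since $\ell(x^*)=\beta(x^*-K)$, it follows that
\begin{equation}\label{slope}
-u'(x)=e^{\ell(x^*-x)-\ell(x^*)}<\min\big\{1,e^{-\beta(x-K)}\big\}=-g'(x).
\end{equation}
Thus $f-w=g-u$ is strictly decreasing on $[0,x^*]$. It vanishes on $[x^*,\infty)$, so it is positive on $[0,x^*)$.

Next, $(\mathcal L-\rho)e^{\gamma x}=\Phi(1,\gamma)e^{\gamma x}$, and $\Phi(1,\gamma)=\frac12\lambda\sigma^2(\gamma+\alpha)(\gamma-p)$. On $[0,x^*)$ the function $w$ is a combination of $e^{-\alpha x}$ and $e^{px}$, so $(\mathcal L-\rho)w=0$. On $(x^*,\infty)$ we have $(\mathcal L-\rho)w=\Phi(1,-\beta)\,g>0$, by \eqref{g} and $\beta>\alpha$. This proves (i).

\medskip
\noindent\textbf{Step 3: optimality.}
It\^o's formula for a continuous semimartingale holds for every $C^1$ function with Lipschitz derivative, with any Borel version of the second derivative. This is the It\^o--Tanaka formula combined with the occupation times formula \cite[Chapter VI, \S1]{RY}. Apply it to $e^{-\rho t}w(X_t)$, with $w$ extended by $w(0)$ to the negative half-line. The reflection term vanishes because $w'(0)=0$, and the stochastic integral is a martingale because $w'$ is bounded. Given a stopping time $\tau$, take expectations at $\tau\wedge n$ and let $n\to\infty$. By dominated convergence and Step 2,
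$$
\E\big[e^{-\rho\tau}f(X_\tau)\big]\ \ge\ \E\big[e^{-\rho\tau}w(X_\tau)\big]
=w(x)+\E\bigg[\int_0^\tau e^{-\rho t}(\mathcal L-\rho)w(X_t)\,dt\bigg]\ \ge\ w(x).
$$
The time $\tau^*$ is a.s.\ finite, since $X$ dominates $Y^{x,1}$, a Brownian motion with nonnegative drift. For $\tau=\tau^*$ both inequalities are equalities, because $X_{\tau^*}\ge x^*$ and $X_t<x^*$ for $t<\tau^*$. Hence $F=w$ and $\tau^*$ is optimal. The remaining assertions follow from \eqref{F}. \qed

\end{document}
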